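# Optimal number of evaluations of each operator for systems of variational inclusions in real Hilbert space

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study systems in which $N$ unknown operators on an infinite-dimensional Hilbert space, each occurring once, are tied together by homogeneous linear equations with scalar coefficients. Each operator is nonexpansive, inverse strongly monotone, or maximal monotone and accessed through a fixed resolvent. The $i$th operator may be evaluated $n_i$ times, and a solution is assumed to lie in the unit ball. We determine the best worst-case residual of deterministic methods as a function of $(n_1,\dots,n_N)$, up to constants that depend on the equations and an additive term that is exponentially small in $\min_i n_i$. The answer is given by $2N$ small semidefinite programs. When linear convergence is possible, we determine the budgets that asymptotically halve the residual within a factor $48N$, uniformly in all moduli. For square systems whose solutions are always unique, one method is optimal for all operators at once within a factor $O(N)$. For other systems, evaluations of one operator can be traded for evaluations of another.

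**Keywords:** System of variational inclusions; Nonexpansive mapping; Oracle complexity; Sliding; Semidefinite programming

## 1 Introduction

Let $H$ be an infinite-dimensional real Hilbert space. A mapping $T:H\to H$ is nonexpansive if it is $1$-Lipschitz. A mapping $A:H\to H$ is $\alpha$-inverse strongly monotone, where $\alpha>0$, if $\langle Ap-Ap',p-p'\rangle\ge\alpha\|Ap-Ap'\|^2$ for all $p,p'$. Given such an $A$ and a maximal monotone operator $M$, the variational inclusion problem asks for $p\in H$ with
$$0\in Ap+Mp. \tag{1}$$
One accesses $M$ through a resolvent $J_{M,\lambda}=(I+\lambda M)^{-1}$. If $M$ is a normal cone, then (1) is a variational inequality and the resolvent is a projection.

The operators in such problems are seldom equally expensive. In 2011, Censor et al. [1] removed one of the two projections onto the feasible set from Korpelevich's method [2]. In 2021, Kheawborisut and Kangtunyakarn [3] combined this device with Halpern's anchoring [4] to solve a finite family of variational inequalities together with the system
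$$0\in Ap+M_Ap,\qquad 0\in Ap+M_Bp. \tag{2}$$
They proved strong convergence and assessed efficiency by experiment. This leaves the underlying question open. *For a given system, how often must each operator be evaluated, and can cheap evaluations replace expensive ones?*

For one nonexpansive mapping the optimal residual after $n$ evaluations has order $1/n$ [5–7]. Separate counts for particular composite and saddle problems have been obtained by sliding and related techniques [8–11], and by skipping proximal steps at random [12, 13]. Convergent splittings are available for much broader couplings [14, 15]. We know of no earlier result that determines the separate counts for an arbitrary coupling.

To formulate the general problem, recall that $M\mapsto T=2J_{M,\lambda}-I$ and $A\mapsto T=I-2\alpha A$ are bijections onto the nonexpansive mappings, and that
$$u\in Mp\iff T(p+\lambda u)=p-\lambda u,\qquad u=Ap\iff Tp=p-2\alpha u. \tag{3}$$
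Let $V$ be a linear subspace of $\mathbb R^N\times\mathbb R^N$, and let $V_H\subset H^N\times H^N$ be defined by the same linear equations. For nonexpansive $T_1,\dots,T_N$ write $Tx=(T_ix_i)_i$. By (3), every system of the kind described in the abstract takes the form
$$\text{find }x\in H^N\text{ such that }(x,Tx)\in V_H. \tag{4}$$
The system may be overdetermined or underdetermined, and the coupling need not be monotone.

An *instance* is a tuple $T$ for which (4) has a solution $x^*$ such that $v^*=(x^*,Tx^*)$ has norm at most $1$. A *budget* is a vector $n$ of positive integers. A *method with budget $n$* knows $V$ and requests values $T_iz$ one at a time, choosing $i$ and $z$ deterministically from the previous answers. It evaluates $T_i$ at most $n_i$ times and returns a point $z\in H^N$. Put
$$\mathcal E(n)=\inf_{\text{methods}}\ \sup_{\text{instances}}\operatorname{dist}\big((z,Tz),V_H\big).$$

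For $\delta\in[0,\frac12]^N$ and $v=(x,y)$ define
$$q_i^\delta(v)=\|x_i\|^2-(1-\delta_i)\|y_i\|^2,\qquad K(\delta)=\{v\in V_H: q_j^\delta(v)\ge0\text{ for all }j\},$$
$$P_i(\delta)=\max\{q_i^\delta(v):v\in K(\delta),\ \|v\|\le1\}.$$
A superscript $\#$ denotes the same objects for the dual subspace $V^\#=\{(\eta,\xi):(\xi,\eta)\in V^\perp\}$. Finally, let
$$\varphi(\delta)=\max_i\sqrt{P_i(\delta)P_i^\#(\delta)}.$$

Our main result, Theorem 3.2, states that whenever all $n_i\ge2$,
$$8^{-N}\varphi\Big(\frac1{n_1},\dots,\frac1{n_N}\Big)\le\mathcal E(n)\le C\varphi\Big(\frac1{n_1},\dots,\frac1{n_N}\Big)+Ce^{-c\min_in_i},$$
where $c,C>0$ depend only on $V$. Thus $\varphi$ describes all budgets that give a residual of order $\varepsilon$, apart from $O(\log(1/\varepsilon))$ additional evaluations. Theorems 3.3 and 4.1 treat linear convergence, with budget constants independent of $V$. The upper bounds hold in every Hilbert space and for every subclass of operators. The lower bounds concern the full classes, not, for example, projections or gradients alone.

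Several ideas are borrowed. The lower bound uses a resisting oracle [16] and replaces the shift chains of [6] by a grid with one direction for each operator. Combining primal and dual diagonal scalings with Parrott's theorem [17] comes from robust control [18]. Calling different oracles at different frequencies in one iteration was suggested by the quantum transducers of [19].

## 2 Preliminaries

Operations and inequalities between vectors of $\mathbb R^N$ are coordinatewise, and such vectors multiply elements of $H^N$ coordinatewise. We write $\mathbf e_i$ for the unit vectors, $\mathbf 1_I$ for indicator vectors, and
$$\|x\|_a^2=\sum_ia_i\|x_i\|^2,\qquad Q_a(x,y)=\|x\|_a^2-\|y\|_a^2.$$
A vector is *dyadic* if its entries lie in $\{\frac12,\frac14,\dots\}$. Elements of $V_H$ are written $v=(x,y)$, and elements of $V_H^\perp=(V^\perp)_H$ are written $w=(\xi,\eta)$. Inequalities between real quadratic forms extend to $H$-valued variables by expansion in an orthonormal basis. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $V$ and may change from line to line.

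For $\tau\in[0,\frac12]$ we also use
$$P_i(\delta,\tau)=\max\{q_i^\delta(v)+\tau: v\in V_H,\ \|v\|\le1,\ q_j^\delta(v)+\tau\ge0\text{ for all }j\},$$
and define $\varphi(\delta,\tau)$ accordingly. The objective and constraints are affine in the Gram matrix of $v$, which ranges over the positive semidefinite matrices with range in $V$. So this is a semidefinite program with a compact feasible set. We write $v\oplus v'$ for an element of $V_H$ whose Gram matrix is the sum of those of $v$ and $v'$.

**Lemma 2.1** ([20]) *Sets defined from semialgebraic sets by Boolean operations and real quantifiers are semialgebraic. Every semialgebraic family of nonempty sets has a semialgebraic selection. A semialgebraic function of $t>0$ either vanishes for all small $t$, or is asymptotic to $bt^r$ as $t\to0$, with $b\ne0$ and $r\in\mathbb Q$.*

Hence $P_i$, $P_i^\#$ and $\varphi$ are semialgebraic functions of $(\delta,\tau)$. They are nondecreasing and, by compactness, upper semicontinuous.

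**Lemma 2.2** ([17]) *Let $\Lambda:X\to Y$ be a linear map between Euclidean spaces with subspaces $X_0$ and $Y_0$. Suppose that $\Lambda|_{X_0}$ and the induced map $X\to Y/Y_0$ have norm at most $1$. Then $\|\Lambda+\Lambda'\|\le1$ for some linear $\Lambda':X\to Y_0$ that vanishes on $X_0$.*

**Lemma 2.3** *Let $f:[0,\frac12]^k\to[0,\infty)$ be semialgebraic, nondecreasing and upper semicontinuous. There are $t_0,C,\gamma>0$, depending on $f$, such that for $\zeta\in[0,t_0]^k$ and $t\in[0,t_0]$,*
$$f(2\zeta)\le Cf(\zeta),\qquad f(\zeta+t\mathbf 1)\le Cf(\zeta)+Ct^\gamma.$$

*Proof* If the first assertion fails, there is a semialgebraic $\zeta(t)\in[0,t]^k$ with $f(2\zeta(t))>f(\zeta(t))/t$. Each coordinate of $\zeta(t)$ is eventually zero or has order $t^r$ with $r\ge1$. So $2\zeta(t)\le\zeta(3t)$ for small $t$. Then $f(\zeta(3t))>f(\zeta(t))/t$, which contradicts Lemma 2.1.

Next, let $\zeta_j\to\zeta$ in $[0,t_0]^k$ and $t_j\to0$. Then $\limsup f(\zeta_j+t_j\mathbf 1)\le f(\zeta)$, and $f(\zeta)\le Cf(\zeta/2)\le Cf(\zeta_j)$ for large $j$. Hence the bounded semialgebraic function $\sup_\zeta\big(f(\zeta+t\mathbf 1)-Cf(\zeta)\big)_+$ tends to $0$ with $t$. By Lemma 2.1 it is $O(t^\gamma)$. □

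**Definition 2.4** A positive vector $a$ is *$\delta$-admissible* for $V$ if
$$\|x\|^2_{(1+\delta)a}\le\|y\|^2_{(1-\delta)a}+\|v\|^2\quad\text{for all }v\in V.$$

**Lemma 2.5** *Let $\delta\in[0,\frac12]^N$.*

(i) *For $\tau\in(0,\frac12]$ there is a $\delta/2$-admissible $d$ with $\frac1{4N}\le d_iP_i(\delta,\tau)\le1$ for all $i$.*

(ii) *$K(\delta)=\{0\}$ if and only if there are a positive vector $a$ and a matrix $\Phi$ such that $x=\Phi y$ on $V$ and $\|\Phi g\|_a<\|g\|_{(1-\delta)a}$ for $g\ne0$.*

*Proof* (i) Write $P_i=P_i(\delta,\tau)\ge\tau$. The set $Z=\{q^\delta(v)+\tau\mathbf 1:v\in V_H,\|v\|\le1\}$ is compact and convex, contains $\tau\mathbf 1$, and misses $2P_i\mathbf e_i+\mathbb R_+^N$. Strict separation gives a vector $c^i\ge0$ with $c^i_i=1/(2P_i)$ and $c^i\cdot\zeta\le1$ on $Z$. Testing on a maximizer for $P_j$ gives $c^i_jP_j\le1$. The mean $\bar c$ of the $c^i$ satisfies $\|x\|^2_{\bar c}\le\|y\|^2_{(1-\delta)\bar c}+\|v\|^2$ on $V$. Take $d=(1-\delta/2)\bar c$.

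(ii) Sufficiency is immediate, as is the case $V=\{0\}$. Otherwise, if $K(\delta)=\{0\}$, the compact convex set $\{q^\delta(v):v\in V_H,\|v\|=1\}$ misses $\mathbb R^N_+$. So some $a\ge0$ has negative inner product with all its points, and we may perturb $a$ to be positive. On $V$, therefore, $x$ is a linear function of $y$ that satisfies the strict bound. Extend it by zero on the orthogonal complement of its domain for $\|\cdot\|_{(1-\delta)a}$. □

The next lemma links the weights for $V$ with those for $V^\#$.

**Lemma 2.6** *Suppose $\varphi(0)=0$. There are $t_0,\theta\in(0,\frac12]$ such that for each $(\delta,\tau)\in(0,t_0]^{N+1}$ there exist positive vectors $a,b,h,h^\#$ with the following properties:*

(B1) *$a$ and $a+h$ are $\theta\delta$-admissible for $V$, and $b$ and $b+h^\#$ are $\theta\delta$-admissible for $V^\#$;*

(B2) *$a_iP_i(\delta,\tau)$ and $b_iP_i^\#(\delta,\tau)$ lie in $[\theta,1/\theta]$ for all $i$;*

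(B3) *$\theta h\le a$, $\theta h^\#\le b$, and $h_ih_i^\#=\theta^2/\varphi(\delta,\tau)^2$ for all $i$.*

*Proof* Suppose not. Then for every small $t>0$ there is $(\delta,\tau)\in(0,t]^{N+1}$ for which these properties cannot be met with $\theta=t$. Choose this point, and the vectors $d,d^\#$ of Lemma 2.5(i), as semialgebraic functions of $t$. We obtain a contradiction by meeting the properties for all $t$ and $\theta$ below a fixed threshold. In this proof $t$ is small, constants may depend on the chosen functions, and $\varphi=\varphi(\delta,\tau)$.

We have $d_i\sim c_it^{-\alpha_i}$ and $d_i^\#\sim c_i^\#t^{-\beta_i}$ with $\alpha_i,\beta_i\ge0$. Also $d_id_i^\#\ge c\varphi^{-2}\to\infty$. So the sets $U=\{i:\alpha_i=0\}$ and $O=\{i:\beta_i=0\}$ are disjoint.

*Step 1: a triangular structure.* Call an index set $I$ *closed* for $V$ if $(x,y)\in V$ and $\operatorname{supp}y\subset I$ imply $\operatorname{supp}x\subset I$. Call it *full* for $V$ if every $y$ supported in $I$ has some $x$ supported in $I$ with $(x,y)\in V$. Fullness means $0\times\mathbb R^I\subset V+(\mathbb R^I\times0)$. Taking orthogonal complements shows that $I$ is full for $V$ exactly when $I^c$ is closed for $V^\#$. The same holds with $V$ and $V^\#$ exchanged.

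Since $Q_d(v)\le\|v\|^2$ on $V$, letting $t\to0$ shows that $\{i:\alpha_i\le\alpha\}$ is closed for $V$ for each $\alpha\ge0$. Likewise $O$ is closed for $V^\#$, so $O^c$ is full for $V$. Hence $I=\{i\notin O:\alpha_i\le\alpha\}$ is full. It is also closed. Indeed, if $(x,y)\in V$ with $y$ supported in $I$, choose $(x',y)\in V$ supported in $I$. Then $(x-x',0)\in V$ is supported in $U\subset I$. These sets therefore form a chain
$$U=I_0\subsetneq I_1\subsetneq\dots\subsetneq I_r=O^c$$
of sets that are both closed and full for $V$. On each block $B=I_j\setminus I_{j-1}$ the exponent $\alpha_i$ equals a constant $\alpha>0$.

Define $g_i=d_i$ on $O$, $g_i=1/(\varphi^2d_i^\#)$ on $U$, and $g_i=c_it^{-\alpha_i}$ on the blocks. Put $g^\#=1/(\varphi^2g)$. Then $g\le Cd$ and $g^\#\le Cd^\#$. Multiplying $Q_d(v)\le\|v\|^2$ by $t^\alpha$ and letting $t\to0$ gives
$$\|x_B\|_g\le\|y_B\|_g\quad\text{for }v\in V\text{ supported in }I_j. \tag{5}$$
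Now let $w\in V^\perp$ be supported in $I_{j-1}^c$. For any $y$ supported in $B$, choose $(x,y)\in V$ supported in $I_j$. Then $\langle\eta_B,y_B\rangle=-\langle\xi_B,x_B\rangle$, so (5) yields
$$\|\eta_B\|_{g^\#}\le\|\xi_B\|_{g^\#}\quad\text{for }w\in V^\perp\text{ supported in }I_{j-1}^c. \tag{6}$$

*Step 2: decomposing $g$.* Let $\mathcal A$ be the set of functions $f(t)\in\mathbb R_+^N$ such that, for some constant $C$, we have $f\le Cd$ and $Q_f\le C\|\cdot\|^2$ on $V$. It is closed under addition and under multiplication by bounded nonnegative scalar functions. We claim that $g\in\mathcal A-\mathcal A$.

Fix a block $B=I_j\setminus I_{j-1}$ and $s\ge0$. Let $f_s$ equal $d$ on $I_j^c$, $sgd/(d+sg)$ on $B$, and $0$ on $I_{j-1}$. Given $v\in V$, fullness provides $v'\in V$ supported in $I_j$ with
$$y'=y\text{ on }I_{j-1},\qquad y'=\frac d{d+sg}\,y\text{ on }B,\qquad\|v'\|\le C\|v\|.$$
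For $i\in B$ we have $(f_s)_ix_i^2\le d_i(x_i-x_i')^2+sg_ix_i'^2$, and the corresponding relation for $y_i,y_i'$ is an equality. Hence, by (5),
$$Q_{f_s}(v)\le Q_d(v-v')+sQ_{g\mathbf 1_B}(v')\le\|v-v'\|^2\le C\|v\|^2.$$
Thus $f_s\in\mathcal A$. The function
$$s\mapsto(f_s-f_0)\prod_{i\in B}(1+sg_i/d_i)$$
is a vector polynomial of degree at most $N$ whose derivative at $0$ is $g\mathbf 1_B$. Interpolation at $s=0,\dots,N$ expresses $g\mathbf 1_B$ as a combination of $f_0,\dots,f_N$ with bounded coefficients. So $g\mathbf 1_B\in\mathcal A-\mathcal A$.

Choosing instead $v'$ supported in $O^c$ with $y'=y$ there gives $Q_{d\mathbf 1_O}(v)\le Q_d(v-v')\le C\|v\|^2$. So $g\mathbf 1_O\in\mathcal A$. Finally, $g\mathbf 1_U\le Cd\mathbf 1_U$ is bounded and hence belongs to $\mathcal A$. This proves the claim.

*Step 3: the weights.* Write $g=f_+-f_-$ with $f_\pm\in\mathcal A$. Since $d$ is $\delta/2$-admissible and $f_\pm\le Cd$, both vectors $c_0(d+f_\pm)$ are $c_0\delta$-admissible for a small constant $c_0$. Put $a=c_0(d+f_-)$ and $h=\theta g$. For $\theta\le c_0$, the vector $a+h$ is a convex combination of these two vectors, so it is also admissible.

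Steps 2 and 3 apply equally to $V^\#,d^\#,g^\#$, using (6) and the sets $I_j^c$, which are full for $V^\#$. They give $b$ and $h^\#=\theta g^\#$. Now (B1)–(B3) hold for all small $t$ and $\theta$. □

The following lemma lets every operator run at its own frequency.

**Lemma 2.7** *Let $\delta$ be dyadic, let $a>0$, and let $Sz=f+\Phi Tz$, where $f\in H^N$ and the real matrix $\Phi$ satisfies*
$$\|\Phi g\|_a\le\|g\|_{(1-\delta)a}\quad\text{for all }g. \tag{7}$$
*Let $z^\circ$ be the fixed point of the contraction $S$, and put*
$$D(z)=\|z-z^\circ\|_{\delta a},\qquad R(z)=\|Sz-z\|_{a/\delta},\qquad m=\max_i1/\delta_i.$$
*From any $z$ one can compute each of the following:*

(a) *$z'$ with $D(z')\le D(z)/2$, using $4/\delta_i$ evaluations of each $T_i$;*

(b) *$z'$ with $R(z')\le R(z)/2$, using $4/\delta_i+1$ evaluations of each $T_i$;*

(c) *$z'$ with $R(z')\le4D(z)$, using at most $C(1/\delta_i+\log m)$ evaluations of each $T_i$, with $C$ absolute.*

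*Proof* Put $m_i=m\delta_i$ and $J_i=4/\delta_i$. For each $i$, divide the times $0,\dots,4m-1$ into the windows $W_{ij}=\{jm_i,\dots,(j+1)m_i-1\}$, $0\le j<J_i$. In both (a) and (b) we start from $z_i^0=z_i$, put $x(t)=f+\Phi y(t)$, and return $z_i'=z_i^{J_i}$.

For (a), hold the outputs and average the inputs:
$$y_i(t)=T_iz_i^j\quad(t\in W_{ij}),\qquad z_i^{j+1}=\frac1{m_i}\sum_{t\in W_{ij}}x_i(t).$$
Set $u(t)=x(t)-z^\circ$, $g(t)=y(t)-Tz^\circ$ and $E_{ij}=m_i\|z_i^j-z_i^\circ\|^2$.

For (b), sample the inputs and interpolate the outputs:
$$y_i(jm_i)=T_iz_i^j,\qquad z_i^{j+1}=x_i(jm_i)\qquad(0\le j\le J_i),$$
with $y_i$ affine between consecutive multiples of $m_i$. This scheme is explicit, because $z_i^{j+1}$ is available at time $jm_i$. Set $u(t)=x(t+1)-x(t)$, $g(t)=y(t+1)-y(t)$ and $E_{ij}=\|z_i^{j+1}-z_i^j\|^2/m_i$.

In both cases $u(t)=\Phi g(t)$. Nonexpansiveness and the Cauchy–Schwarz inequality give
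$$\sum_{t\in W_{ij}}\|g_i(t)\|^2\le E_{ij},\qquad\sum_{t\in W_{ij}}\|u_i(t)\|^2\ge E_{i,j+1}.$$
Square (7) for $g(t)$, multiply by $e^{t/(2m)}$, and sum over $t$. On $W_{ij}$ this factor lies between $e^{j\delta_i/2}$ and $e^{(j+1)\delta_i/2}$. Since $1-\delta_i\le e^{-\delta_i}$, we get
$$\sum_ia_i\sum_{j<J_i}e^{j\delta_i/2}E_{i,j+1}\le\sum_ia_i\sum_{j<J_i}e^{(j-1)\delta_i/2}E_{ij}.$$
After telescoping,
$$\sum_ia_iE_{iJ_i}\le e^{-7/4}\sum_ia_iE_{i0}\le\tfrac14\sum_ia_iE_{i0}.$$
These two sums are $mD(z')^2$ and $mD(z)^2$ in case (a), and $R(z')^2/m$ and $R(z)^2/m$ in case (b).

For (c), assume in the analysis that $z^\circ=0$. For $\lambda\in[0,\frac12]^N$ put $S_\lambda\zeta=\lambda z+(1-\lambda)S\zeta$ and $D_\lambda=\|z\|_{\lambda a}$. If $\lambda$ is dyadic, $S_\lambda$ satisfies (7) with $(a,\delta)$ replaced by $(a/(1-\lambda),\lambda)$. Let $\lambda$ run through the vectors $\min\{\frac12,2^j\delta\}$, from $\frac12\mathbf 1$ down to $\delta$. We maintain a point $\zeta$ with
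$$\|S_\lambda\zeta-\zeta\|_{a/\lambda}\le D_\lambda. \tag{8}$$
For the first $\lambda$, the point $\zeta=z$ satisfies (8) with $2D_\lambda$ on the right, and four applications of (b) give (8).

Suppose (8) holds. Then $\zeta=\lambda u+(1-\lambda)S\zeta$, where $u=z-(S_\lambda\zeta-\zeta)/\lambda$ has $\|u\|_{\lambda a}\le2D_\lambda$. By convexity,
$$\|S\zeta\|_a^2\le\|\zeta\|_a^2\le\|u\|_{\lambda a}^2+\|S\zeta\|^2_{(1-\lambda)a}.$$
So $\|S\zeta\|_{\lambda a}\le2D_\lambda$ and $\|S\zeta-z\|_{\lambda a}\le3D_\lambda$. It follows that
$$\|S_{\lambda'}\zeta-\zeta\|_{a/\lambda}\le4D_\lambda\qquad(0\le\lambda'\le\lambda). \tag{9}$$
The next vector satisfies $\lambda'\ge\lambda/2$, so $\|S_{\lambda'}\zeta-\zeta\|_{a/\lambda'}\le8D_{\lambda'}$. Four applications of (b) multiply this bound by at most $\sqrt2/16$ and restore (8). At $\lambda=\delta$, inequality (9) with $\lambda'=0$ is the assertion. Summing the costs of (b) gives the stated count. □

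**Lemma 2.8** *In the setting of Lemma 2.7, suppose that a point $\bar z$, a function $\Psi\ge0$ and a number $\omega\ge0$ satisfy*
$$\|Sz-\bar z\|_a^2+\Psi(z)\le\|z-\bar z\|^2_{(1-\delta/2)a}+\omega^2\quad\text{for all }z.$$
*Then $\Psi(z)+\frac14\|z-\bar z\|^2_{\delta a}\le\omega^2+4R(z)^2$ for all $z$. In particular, $D(\bar z)\le2\omega$.*

*Proof* With $r=\|z-\bar z\|_{\delta a}$ we have $\|Sz-\bar z\|_a^2\ge\|z-\bar z\|_a^2-2rR(z)$ and $2rR(z)\le r^2/4+4R(z)^2$. Insert these in the hypothesis. For the last assertion take $z=z^\circ$. □

## 3 Main result

We begin with the lower bound.

**Theorem 3.1** *For every $V$, every budget $n$ and every $\delta\in[0,\frac12]^N$,*
$$\mathcal E(n)\ge\varphi(\delta)\prod_{i=1}^N(1-\delta_i)^{n_i+1}.$$

*Proof* By monotonicity of $\varphi$ and a limit, we may assume $\delta>0$. We may also assume $\varphi=\varphi(\delta)>0$. Let the maximum defining $\varphi$ be attained at the index $r$. Let $(x,y)$ and $(\eta,\xi)$ be maximizers for $P_r$ and $P_r^\#$, and let $F$ be the span of their components. With $\rho_i=\sqrt{1-\delta_i}$, define linear maps on $F$ by
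$$B_if=\rho_i\frac{\langle f,x_i\rangle}{\|x_i\|^2}y_i,\qquad B_i'f=-\rho_i\frac{\langle f,\xi_i\rangle}{\|\eta_i\|^2}\eta_i.$$
If a denominator vanishes, we use the zero map. In that case $y_i=0$ or $\xi_i=0$, respectively. All these maps have norm at most $1$.

*The instance.* Let $\Omega=\{0,\dots,m\}^N$ and $\Omega_+=\{j\in\Omega:j_i>n_i\text{ for all }i\}$. Let $\psi(j)$ be a positive multiple of $\prod_i\rho_i^{j_i}$ with $\sum_j\psi(j)^2=1$. On $X=\ell^2(\Omega;F)\oplus\ell^2(\Omega;F)$ define $T_i(s,s')=(t,t')$ by
$$t(j)=\begin{cases}\psi(j)y_i,&j_i=0,\\ B_is(j-\mathbf e_i),&j_i>0,\end{cases}$$
$$t'(j)=B_i's'(j+\mathbf e_i)+\mathbf 1_{\{i=r,\ j\in\Omega_+\}}\,\varphi\,\frac{\langle\psi(j)x_r-s(j),x_r\rangle}{\|x_r\|^2\|\eta_r\|^2}\,\eta_r,$$
where $s'=0$ outside $\Omega$.

For $i\ne r$ this affine map is clearly nonexpansive. For $i=r$, put $\alpha=\|B_r\|$ and $\beta=\|B_r'\|$. Then $\varphi^2=(1-\alpha^2)(1-\beta^2)\|x_r\|^2\|\eta_r\|^2$. So the linear part sends $(s,s')$ to a vector of squared norm at most
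$$\alpha^2\|s\|^2+\Big(\beta\|s'\|+\sqrt{(1-\alpha^2)(1-\beta^2)}\,\|s\|\Big)^2\le\|s\|^2+\|s'\|^2.$$
Moreover $T_i(\psi x_i,0)=(\psi y_i,0)$. Hence there is a solution with $\|v^*\|\le1$.

*What can be reached.* For an integer vector $k\ge0$, let $X(k)$ consist of the pairs with $s$ supported in $\{j:j_i<k_i\text{ for some }i\}$ and $s'$ supported in $\{j:j_i>n_i-k_i\text{ for all }i\}$. These subspaces increase with $k$, and
$$T_iX(k)\subset X(k+\mathbf e_i).$$
The vector $w^*=\big((0,\psi\xi_i)_i,(0,\psi\eta_i)_i\big)$ is orthogonal to $V_X$ and has norm at most $1$.

Let $z_i=(s_i,s_i')\in X(n)$ for all $i$. Then $s_r$ vanishes on $\Omega_+$, and $s_i'$ vanishes where $j_i=0$. For $j_i<m$ we have
$$\langle\psi(j)\eta_i,B_i's_i'(j+\mathbf e_i)\rangle=-\langle\psi(j+\mathbf e_i)\xi_i,s_i'(j+\mathbf e_i)\rangle.$$
So all terms involving $s_i'$ cancel, and
$$\langle w^*,(z,Tz)\rangle=\varphi\sum_{j\in\Omega_+}\psi(j)^2. \tag{10}$$

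*Arbitrary methods.* Fix a method. We construct a linear isometry $J:X\to H$ and present the maps $JT_iJ^*$. First choose $J$ on $X(0)$. Suppose the evaluation counts are $k$ and the method requests a value of the $i$th map at $z$. Extend $J$ from $X(k)$ to $X(k+\mathbf e_i)$, sending the new orthogonal directions to vectors orthogonal to all queries so far, including $z$. When the method stops, extend $J$ to $X$ in the same way, treating the components of its output as queries.

For the final $J$, a query $z$ made at counts $k$ satisfies $J^*z\in X(k)$. So the answer $JT_iJ^*z$ was determined when it was needed. The components of the output pull back to $X(n)$. Pairing with $Jw^*$ shows that the residual is at least the value in (10). As $m\to\infty$, that value tends to $\varphi\prod_i\rho_i^{2(n_i+1)}$. □

**Theorem 3.2** *For every subspace $V\subset\mathbb R^N\times\mathbb R^N$ there are $c,C>0$ such that, for every budget with all $n_i\ge2$,*
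$$8^{-N}\varphi(1/n)\le\mathcal E(n)\le C\varphi(1/n)+Ce^{-c\min_in_i}.$$

*Proof* The lower bound is Theorem 3.1 with $\delta=1/n$. The output $0$ has residual at most $\|T0\|\le\sqrt2$. For the upper bound we may therefore assume that $\varphi(0)=0$ and that $\min_in_i$ exceeds a large constant.

Take $\theta$ from Lemma 2.6. Fix a dyadic $t_0$ small enough for that lemma and for Lemma 2.3 applied to $P_i$, $P_i^\#$ and $\varphi$. Fix also a dyadic $\theta_0\le\theta/2$. Let $\ell\ge1$ be an integer and let $\delta$ be dyadic with $2^{-\ell}t_0\le\delta_i\le t_0$. For $k=0,\dots,\ell$, define *level $k$* by
$$\delta^k=\min\{t_0,2^{\ell-k}\delta\},\qquad\tau^k=2^{-k}t_0,\qquad\sigma=\theta_0\delta^k.$$
At each level take $a,b,h,h^\#$ from Lemma 2.6. By (B2) and Lemma 2.3, the entries of $\sigma$, $a$ and $b$ change by bounded factors between consecutive levels. They are bounded at level $0$.

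At each level define forms on $V_H$ and $V_H^\perp$ by
$$\Pi(v)=2\|v\|^2+\|y\|^2_{(1-\sigma)a}-\|x\|_a^2,\qquad\Pi^\#(w)=2\|w\|^2+\|\xi\|_b^2-\|\eta\|^2_{b/(1-\sigma)}.$$
Since $1/(1-\sigma)\le1+2\sigma$, property (B1) shows that both are positive definite and that
$$\|x\|_h^2\le\|y\|^2_{(1-\sigma)h}+\Pi(v),\qquad\|\eta\|^2_{h^\#/(1-\sigma)}\le\|\xi\|^2_{h^\#}+\Pi^\#(w). \tag{11}$$
For $o\in H^{2N}$ put
$$|o|^2=\max_{w\in V_H^\perp}\{2\langle w,o\rangle-\Pi^\#(w)\}.$$
This defines a Hilbert norm on $H^{2N}/V_H$. Let $\varepsilon=\varphi(\delta,\tau^\ell)/\theta$, so that $h_ih_i^\#=\varepsilon^{-2}$ at level $\ell$. We reach residual $C\varepsilon$ in three steps. Lemmas 2.7 and 2.8 are always used with $\sigma$ in place of $\delta$.

*Step 1: estimating a solution.* At a given level and for $g\in H^N$, let $\hat v(g)=(\hat x(g),\hat y(g))$ minimize $2\|v\|^2+\|y-g\|^2_{(1-\sigma)a}$ over $V_H$. The map $\hat v$ is given by a real matrix. The objective is nonnegative and has quadratic part $\|x\|_a^2+\Pi(v)$. Hence
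$$\|\hat x(g)-x\|_a^2+\Pi(\hat v(g)-v)\le2\|v\|^2+\|g-y\|^2_{(1-\sigma)a}\qquad(v\in V_H).$$
Let $Sz=\hat x(Tz)$. The choice $v=0$ gives (7). The choice $v=v^*$ gives the hypothesis of Lemma 2.8 with $\bar z=x^*$, $\omega^2=2$ and $\Psi(z)=\Pi(\hat v(Tz)-v^*)$. In particular, $D(x^*)\le3$.

Start from $z=0$ and pass through the levels $0,\dots,\ell$, ending each with $\|z-x^*\|_{\sigma a}\le4$. This is possible because $D(z)\le C$ on entering a level, so a fixed number of applications of Lemma 2.7(a) gives $D(z)\le1$. At level $\ell$, also apply Lemma 2.7(c). By Lemma 2.8, the resulting $z$ and $\bar v=(\bar x,\bar y)=\hat v(Tz)$ satisfy
$$\Pi(\bar v-v^*)\le C,\qquad\|z-x^*\|_{\sigma a}\le C. \tag{12}$$

*Step 2: passing to the dual weights.* We stay at level $\ell$. Exchanging the minimum and the maximum of a strongly convex–concave quadratic, and using (11), gives
$$\min_u\big\{\|u\|^2_{1/h^\#}+|(u,g)|^2\big\}=\max_{w\in V_H^\perp}\big\{2\langle\eta,g\rangle-\|\xi\|^2_{h^\#}-\Pi^\#(w)\big\}\le\|g\|^2_{(1-\sigma)/h^\#}. \tag{13}$$
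Give $X=\mathbb R^N\times V$ the squared norm $\|g\|^2_{(1-\sigma)h}+\Pi(v)$. Give $Y=\mathbb R^N\times(\mathbb R^{2N}/V)$ the squared norm $\|u\|_h^2+\varepsilon^{-2}|o|^2$. With brackets denoting classes modulo $V$, put
$$\Lambda(g,v)=\big(-x,[(0,g+y)]\big),\qquad X_0=\{g+y=0\},\qquad Y_0=\{(u,[(u,0)]):u\in\mathbb R^N\}.$$
By (11), $\Lambda$ has norm at most $1$ on $X_0$. Modulo $Y_0$, the vector $\Lambda(g,v)$ equals $(u,[(u,g)])$ for every $u$. So (13), multiplied by $\varepsilon^{-2}$, gives the other hypothesis of Lemma 2.2. The resulting $\Lambda'$ depends only on $y'=g+y$. Thus there is a real matrix $\Phi$ such that, for all $y'\in H^N$ and $v\in V_H$,
$$\|\Phi y'-x\|_h^2+\varepsilon^{-2}|(\Phi y',y')|^2\le\|y'-y\|^2_{(1-\sigma)h}+\Pi(v).$$

Let $Sz=\bar x+\Phi(Tz-\bar y)$. The choice $v=0$ gives (7) with weights $h$. The choice $v=v^*-\bar v$, $y'=Tz-\bar y$ gives the hypothesis of Lemma 2.8 with
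$$\bar z=x^*,\qquad\omega^2=\Pi(v^*-\bar v),\qquad\Psi(z)=\varepsilon^{-2}|(Sz,Tz)|^2.$$
By (12) and (B3), the point from Step 1 has $D(z)\le C$. Lemma 2.7(c) gives a new $z$ with $R(z)\le C$, and hence $\Psi(z)\le C$. Put $s=Sz-z$. Since $1/b\le C\varepsilon^2h$,
$$|(z+s,Tz)|\le C\varepsilon,\qquad\|s\|_{1/(\sigma b)}\le C\varepsilon. \tag{14}$$

*Step 3: removing the defect $s$.* At a given level, let $u_o(g)$ minimize
$$\|u\|^2_{1/b}+\tfrac12\operatorname{dist}\big(o+(u,g),V_H\big)^2.$$
It is linear in $(o,g)$. As in (13), the minimum equals
$$\max_{w\in V_H^\perp}\big\{2\langle w,o\rangle+2\langle\eta,g\rangle-\|\xi\|_b^2-2\|w\|^2\big\}\le|o|^2+\|g\|^2_{(1-\sigma)/b}, \tag{15}$$
where the inequality follows from the definition of $\Pi^\#$. For the current pair $(z,s)$ put
$$v=(z+s,Tz),\qquad Sz'=z+s+u_o(Tz'-Tz).$$
By (15) with $o=0$, this map satisfies (7) with weights $1/b$. We also have
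$$(1-\sigma_i)\|z_i'-z_i\|^2\le(1-\sigma_i/2)\|z_i'-z_i-s_i\|^2+2\|s_i\|^2/\sigma_i.$$
So (15) gives the hypothesis of Lemma 2.8 with $\bar z=z+s$ and
$$\omega^2=|o|^2+2\|s\|^2_{1/(\sigma b)},\qquad\Psi(z')=\tfrac12\operatorname{dist}\big(o+(Sz',Tz')-v,V_H\big)^2.$$
We pass through the levels $k=\ell,\dots,0$. At each we compute a point $z'$, replace $(z,s)$ by $(z',Sz'-z')$, and write $r_k=R(z')$ and $v_k=(Sz',Tz')$.

At level $\ell$ take $o=v$. By (14), $\omega\le C\varepsilon$. Apply Lemma 2.7(c) to $\bar z$. Lemma 2.8 then gives $r_\ell\le C\varepsilon$ and $\operatorname{dist}(v_\ell,V_H)\le C\varepsilon$.

At a level $k<\ell$ take $o=0$. Then $Sz-z=s$, so $R(z)$ and $\omega$ are at most $Cr_{k+1}$. A fixed number of applications of Lemma 2.7(b) gives $r_k\le r_{k+1}/2$. Lemma 2.8 gives $\operatorname{dist}(v_k-v_{k+1},V_H)\le Cr_{k+1}$.

Summing over $k$ gives $\operatorname{dist}(v_0,V_H)\le C\varepsilon$. At level $0$ we have $\|s\|\le Cr_0$. The final $z$ therefore has residual at most $C\varepsilon$.

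*The count.* We have $\sum_k1/\delta_i^k\le2/\delta_i+(\ell+1)/t_0$, and Lemma 2.7(c) was used three times. So $T_i$ is evaluated at most $C_1(1/\delta_i+\ell)$ times, for a constant $C_1$. Take $\ell=\lfloor\min_in_i/(2C_1)\rfloor$, and let $\delta_i$ be the least dyadic number that is at least $\max\{2C_1/n_i,\tau^\ell\}$. The budget is respected, and Lemma 2.3 gives
$$\varphi(\delta,\tau^\ell)\le C\varphi(4C_1/n)+C2^{-\gamma\ell}\le C\varphi(1/n)+Ce^{-c\min_in_i}.$$
This completes the proof. □

Call $n$ a *halving budget* if $\mathcal E(tn)=O(2^{-t})$ as the integer $t$ tends to infinity. The implied constant may depend on $V$ and $n$. The next theorem determines these budgets within the factor $48N$, whatever $V$ is.

**Theorem 3.3** *Let $V$ be any subspace and $n$ a budget.*

(i) *If all $n_i\ge2$ and $\varphi(1/n)=0$, then $16n$ is a halving budget.*

(ii) *If $n$ is a halving budget, then $\varphi(\delta)=0$ whenever $\sum_in_i\delta_i<\frac12$. In particular, $\varphi(1/(3Nn))=0$.*

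*Proof* Part (ii) follows from Theorem 3.1, since $\prod_i(1-\delta_i)^{n_i}\ge1-\sum_in_i\delta_i>\frac12$.

For (i), constants may depend on $V$ and $n$. Put $\delta=1/n$ and $U=\{i:P_i(\delta)>0\}$, so that $P_i^\#(\delta)=0$ on $U$. Note that
$$q_i^{\delta/2}(v)\ge0\text{ and }(x_i,y_i)\ne0\quad\Longrightarrow\quad q_i^\delta(v)>0. \tag{16}$$
By taking direct sums we find $v^0\in K(\delta)$ with $q_i^\delta(v^0)>0$ for all $i\in U$. Suppose $v\in V_H$ has $q_i^{\delta/2}(v)\ge0$ off $U$. Then $v^0\oplus sv\in K(\delta)$ for small $s>0$, so (16) forces $v$ to vanish off $U$. Apply Lemma 2.5(ii) to the projection of $V$ onto the indices in $U^c$. We obtain $x_{U^c}=\Phi_1y_{U^c}$ on $V$, where $\Phi_1$ satisfies (7) with $\delta/2$.

Consequently, $V^\perp$ contains vectors supported in $U^c$ with arbitrary $\xi_{U^c}$. Any $w\in V_H^\perp$ can thus be changed off $U$ so that $\xi_{U^c}=0$, and then it meets the dual constraints there. If it also meets the dual $\delta/2$-constraints on $U$, then (16) and $P_i^\#(\delta)=0$ show that it vanishes on $U$.

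Lemma 2.5(ii) now gives $\eta_U=-\Phi_2^{\top}\xi_U$ on $V^\perp$, with $\|\Phi_2^\top\xi\|_b\le\|\xi\|_{(1-\delta/2)b}$ for some $b>0$. Therefore $(\Phi_2g,g)$, extended by zero, lies in $V$ for every $g\in\mathbb R^U$. Moreover $\Phi_2$ satisfies (7) with $\delta/2$ and the weights $1/((1-\delta/2)b)$.

Choose a dyadic $\delta'$ with $\delta/4<\delta'\le\delta/2$. The fixed point of $\Phi_1T$ on $H^{U^c}$ is $x^*_{U^c}$. Apply Lemma 2.7(a) $t$ times from $0$, and evaluate $T$ once more. This gives $(z,Tz)_{U^c}$ within $C2^{-t}$ of $v^*_{U^c}$. A fixed linear map then gives $\bar v\in V_H$ with $\|\bar v\|\le C$ and $\|\bar v_{U^c}-(z,Tz)_{U^c}\|\le C2^{-t}$.

The map $z_U\mapsto\bar x_U+\Phi_2(Tz_U-\bar y_U)$ has a fixed point $z^\circ$ of norm at most $C$, and $(z^\circ,Tz^\circ)-\bar v_U$, extended by zero, lies in $V_H$. Approximating $z^\circ$ by $t$ applications of Lemma 2.7(a) gives total residual at most $C2^{-t}$. Each $T_i$ is evaluated at most $4t/\delta_i'+1\le16tn_i$ times. □

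## 4 Application

First consider a system with as many equations as unknowns, that is, $\dim V=N$. Assume that $K(0)=\{0\}$, which says that (4) never has two solutions. Define a condition number for each operator by
$$\frac1{\kappa_i}=\sup\{t\in[0,\tfrac12]:K(t\mathbf e_i)=\{0\}\}.$$
The supremum is positive by Lemma 2.5(ii). It measures how far the Lipschitz bound of $T_i$ alone can be relaxed before uniqueness is lost.

**Theorem 4.1** *Let $\dim V=N$ and $K(0)=\{0\}$. Every halving budget satisfies $n_i\ge\kappa_i/2$ for all $i$, and $\big(16\lceil2N\kappa_i\rceil\big)_i$ is a halving budget.*

*Proof* Here $V=\{(\Phi y,y)\}$ for a unique $\Phi$, and $V^\#=\{(-\Phi^\top\xi,\xi)\}$. By Lemma 2.5(ii), $K(\delta)=\{0\}$ exactly when
$$\big\|\operatorname{diag}(a)^{1/2}\,\Phi\,\operatorname{diag}((1-\delta)a)^{-1/2}\big\|<1\quad\text{for some }a>0.$$
Transposition shows that this is also equivalent to $K^\#(\delta)=\{0\}$.

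By Hadamard's three-lines theorem, the logarithm of this norm is convex in $(\log a,\log(1-\delta))$. Average in these variables the $N$ solutions for $\delta=\mathbf e_i/(2\kappa_i)$. We get $K(\delta)=\{0\}$ for
$$\delta_i=1-\Big(1-\frac1{2\kappa_i}\Big)^{1/N}\ge\frac1{2N\kappa_i}.$$
Theorem 3.3(i) gives the second assertion.

Suppose $n_i<\kappa_i/2$, and choose $1/\kappa_i<t<t'<1/(2n_i)$. Both $K(t\mathbf e_i)$ and $K^\#(t\mathbf e_i)$ contain nonzero elements. Their $i$th pairs are nonzero, because $K(0)=K^\#(0)=\{0\}$. As in (16), it follows that $\varphi(t'\mathbf e_i)>0$. By Theorem 3.3(ii), $n$ is not a halving budget. □

We now return to the system of [3]. For it, no operator can be spared by using the others more often.

**Theorem 4.2** *For system (2), with $A$ $\alpha$-inverse strongly monotone, $M_A,M_B$ maximal monotone and resolvent parameters $1$, we have*
$$c\,(\min_in_i)^{-1/2}\le\mathcal E(n_1,n_2,n_3)\le C\,(\min_in_i)^{-1/2}\qquad(n_i\ge2),$$
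*where $c$ and $C$ depend only on $\alpha$.*

*Proof* By (3), $V$ is parametrized by
$$(x_1,y_1)=(p,p-2\alpha u),\qquad(x_2,y_2)=(x_3,y_3)=(p-u,p+u).$$
On $V_H$ we have $\frac2\alpha q_1^0+q_2^0+q_3^0=-8\alpha\|u\|^2$. Hence $P_i(\delta)\le C\max_j\delta_j$.

Taking $u=0$ gives $P_j(\delta)\ge c\delta_j$ for $j=2,3$. Taking $u=-\delta_1p/(8\alpha)$ gives $P_2(\delta)\ge c\delta_1$. The dual vector with $\eta_2=-\eta_3$ and all other entries zero gives $P_2^\#,P_3^\#\ge\frac12$, while always $P_i^\#\le1$. Thus $\varphi(\delta)^2$ has the order of $\max_j\delta_j$, and Theorem 3.2 applies. □

## 5 Examples

*Example 5.1* Consider $0\in\mu p+\sum_{i=1}^kA_ip+Mp$, where $\mu>0$, each $A_i$ is $1/L_i$-inverse strongly monotone, and $M$ is maximal monotone. Put $\chi=1+\sum_iL_i/\mu$ and use the resolvent parameter $\lambda=1/(\mu\sqrt\chi)$. Up to factors depending only on $k$, the optimal cost of a halving is $1+L_i/\mu$ evaluations of each $A_i$ and $\sqrt\chi$ resolvents. One method attains all these counts.

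*Solution.* Scale so that $\mu=1$, and give $M$ the index $0$. With $g=p+\sum_iu_i$, the subspace is
$$(x_i,y_i)=(p,p-2u_i/L_i),\qquad(x_0,y_0)=(p-\lambda g,p+\lambda g).$$
It has dimension $k+1$. For $\delta=0$, the constraints say that $u_i$ lies in the ball with diameter $[0,L_ip]$ and that $\langle p,g\rangle\le0$. So $K(0)=\{0\}$.

If only constraint $i\ge1$ is relaxed, a nonzero element needs $p\ne0$ and $\langle p,u_i\rangle\le-\|p\|^2$. This is possible exactly when $(1-t)(1+2/L_i)^2\le1$. Hence $\kappa_i$ has order $1+L_i$.

If only constraint $0$ is relaxed, $g$ ranges over the ball $\|g\|^2+\chi\|p\|^2\le(1+\chi)\langle p,g\rangle$. There $\|x_0\|\le\frac{\sqrt\chi-1}{\sqrt\chi+1}\|y_0\|$, with equality at $g=p$. Hence $\kappa_0$ has order $\sqrt\chi$. Now apply Theorem 4.1.

Square-root counts of proximal steps were obtained by randomized methods in [12, 13]. Here the count is attained deterministically, together with the optimal count for each $A_i$.

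*Example 5.2* Let $A_1,A_2$ be $1$-inverse strongly monotone and let $M_1,\dots,M_4$ be maximal monotone. Consider
$$b=A_1a,\quad-b\in M_1a,\qquad g=A_2b,\quad-g\in M_2b,\qquad g\in M_3z\cap M_4z.$$
Give $A_2$ and $M_2$ the budget $m$, and the other four operators the budget $n$, where $2+C\log n\le m\le n$. Then $\mathcal E$ has order $(mn)^{-1/4}$.

*Solution.* Take resolvent parameters $1$. The forms $q_i^\delta$ belonging to $A_1$ and $M_1$ add up to
$$-4\|b\|^2+\tfrac1n\big(\|a-2b\|^2+\|a+b\|^2\big)\le\tfrac3n\|a\|^2-\|b\|^2.$$
Likewise, those of $A_2$ and $M_2$ add up to at most $\frac3m\|b\|^2-\|g\|^2$. Each of the last two equals $4\langle z,g\rangle+\frac1n\|z-g\|^2$. On $K(\delta)$ we therefore have $\|g\|\le3\|a\|/\sqrt{mn}$, and every $P_i$ is at most $C/\sqrt{mn}$.

For orthonormal $f_1,f_2$, the choice $a=z=f_1$, $b=f_2/(2\sqrt n)$, $g=f_1/(4\sqrt{mn})$ lies in $K(\delta)$. It gives $P_i\ge c/\sqrt{mn}$ at the index of $M_3$. At that index $P_i^\#\ge\frac12$, as in Theorem 4.2. So $\varphi$ has order $(mn)^{-1/4}$, and Theorem 3.2 applies.

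Thus, for each $s\in(0,2]$, budgets of orders $m=\varepsilon^{-s}$ and $n=\varepsilon^{s-4}$ give a residual of order $\varepsilon$, and neither order can be lowered without raising the other.

## 6 Conclusion

For linearly coupled systems of variational inclusions, the single function $\varphi$ determines how the attainable residual depends on the budget of each operator, up to constants and an exponentially small term. Square systems whose solutions are always unique admit a method that is optimal for every operator within a factor $O(N)$. Other systems have a continuum of incomparable optimal budgets.

We have not proved lower bounds for randomized methods, variable resolvent parameters, repeated operators or smaller operator classes. We also leave open whether a version of Theorem 3.2 holds with constants independent of $V$.
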